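# Constant Integrality Gaps for Semidefinite and Nonnegative Burer–Monteiro Formulations of Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite relaxation of Peng and Wei and its nonnegative Burer–Monteiro factorization are standard continuous models for $k$-means clustering. The factorized model satisfies the constraint qualifications that first-order methods require, but existing guarantees on the quality of the two models assume separated or randomly generated clusters. In this report, we make no assumption on the data. We prove that the optimal clustering cost is at most $25$ times the value of the Peng–Wei relaxation, for any number of points, any number of clusters, and any dimension. The bound also holds for the factorized model at every rank, and it is stable under constraint violation. We then determine two worst-case ratios exactly. One extra column in the factor can lower the optimal value by a factor approaching $2$, and no more. At full rank, nonnegativity of the factor can raise the semidefinite value by a factor approaching $2$, and no more. As an application, every doubly stochastic positive semidefinite matrix can be rounded to a random partition that is good in expectation for all data sets at once.

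## 1. Introduction

In this report, we compare the $k$-means problem with the continuous problems that are solved in its place. Given points $z_1,\dots,z_n$ in a Euclidean space, write $d_{ij}:=\|z_i-z_j\|$ and $D:=(d_{ij}^2)$. The optimal cost with $q$ clusters is

$$
\Phi_q:=\min_{1\le|\mathcal C|\le q}\ \sum_{i=1}^n\operatorname{dist}^2(z_i,\mathcal C).
$$

For a prescribed number $s$ of clusters and a rank $r$ with $2\le s\le\min\{n,r\}$, the nonnegative Burer–Monteiro model [11, 15] is

$$
\min_{V\in\mathcal X}\ f(V):=\operatorname{tr}(DVV^\top)\quad\text{s.t.}\quad g(V):=VV^\top e-e=0, \tag{BM}
$$

where $\mathcal X:=\{V\in\mathbb R^{n\times r}:V\ge0,\ \|V\|_F^2\le s\}$ and $e$ is the all-ones vector. It is obtained by factorizing the semidefinite relaxation of Peng and Wei [14].

Zuo, Lin, Liu, and Xu [21, Section 4] prove that the constraints of (BM) satisfy Robinson's constraint qualification at every feasible point, and hence a local non-singularity condition. Conditions of this kind underlie the complexity analyses of first-order methods in [15, 22]. They leave open whether the problem being solved is a faithful model of clustering: its optimal value could, in principle, be far below the cost of every partition.

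Existing results on this question restrict the data. Awasthi et al. [4], Li et al. [12], and Chen and Yang [8] show that the Peng–Wei relaxation is exact under separation conditions. Mixon et al. [13] obtain approximate recovery for subgaussian mixtures. For the factorized model, Zhuang et al. [20] prove local convergence under a Gaussian mixture, and Xu et al. [18] assume a benign landscape. The $2$-approximation algorithm of [14] searches over clusterings in a principal subspace. Its guarantee is relative to the optimal clustering and does not bound the gap of the relaxation. To our knowledge, no absolute bound on this gap was known.

Constant-factor guarantees do exist for the facility-location linear program, through the primal–dual method of Jain and Vazirani [10] and its Euclidean refinements [1, 9]; see [3, 7] for recent $k$-means algorithms. That program would contain the inequalities $Y_{ij}\le Y_{ii}$. In the Peng–Wei relaxation, $Y_{ij}/Y_{ii}$ can be arbitrarily large, so these guarantees do not carry over directly. Our proof keeps the dual ascent and Lagrangian scheme of [10] and the Euclidean pruning idea of [1, 9]. The new step is to run the ascent on a nonlinear system of inequalities, a Schur test whose weights are the square roots of the multipliers themselves.

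### Notation

We write $[n]:=\{1,\dots,n\}$ and $[t]_+:=\max\{t,0\}$. Matrix inequalities $\ge$ are entrywise, $\succeq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. If $Z$ has rows $z_i^\top$, then

$$
\operatorname{tr}(DY)=2\langle ZZ^\top,I-Y\rangle\qquad\text{whenever }Y=Y^\top\text{ and }Ye=e. \tag{1.1}
$$

For points $u_i$ with weights $\omega_i\ge0$, total weight $\Omega>0$, and weighted mean $\bar u$, every point $z$ satisfies

$$
\sum_i\omega_i\|u_i-z\|^2=\frac1\Omega\sum_{i<l}\omega_i\omega_l\|u_i-u_l\|^2+\Omega\|\bar u-z\|^2. \tag{1.2}
$$

In particular, merging two weighted clusters with masses $m,m'$ and centroids $c,c'$ raises the sum of squared distances to the centroids by Ward's quantity [17]

$$
\frac{mm'}{m+m'}\,\|c-c'\|^2. \tag{1.3}
$$

## 2. Formulations and Optimal Values

We consider four formulations, all with the objective $\operatorname{tr}(DY)$.

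(i) **The $k$-means problem.** Here $Y$ ranges over the *partition matrices* $P=\sum_{j=1}^s\mathbf 1_{B_j}\mathbf 1_{B_j}^\top/|B_j|$, where $B_1,\dots,B_s$ are nonempty and partition $[n]$. By (1.2), the optimal value is $v_{\rm KM}=2\Phi_s$.

(ii) **The nonnegative factorization [11, 15, 21].** Here $Y=VV^\top$ with $V$ feasible for (BM). The optimal value is $v_{\rm BM}(r)$.

(iii) **The Peng–Wei relaxation [14].** The constraints are $Ye=e$, $\operatorname{tr}Y=s$, $Y\ge0$, and $Y\succeq0$. The optimal value is $v_{\rm SDP}$.

(iv) **A second-order cone relaxation.** The constraints are $Ye=e$, $\operatorname{tr}Y\le s$, and

$$
Y\in\mathcal Y:=\{Y=Y^\top:\ Y\ge0,\ \ Y_{ij}^2\le Y_{ii}Y_{jj}\ \text{ for all }i,j\}.
$$

The optimal value is $v_{\rm SOC}$.

Replacing $\operatorname{tr}Y=s$ by $\operatorname{tr}Y\le s$ in (iii) does not change its value, because mixing $Y$ with $I$ raises the trace and does not raise the objective. Hence

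$$
v_{\rm SOC}\le v_{\rm SDP}\le v_{\rm BM}(r)\le v_{\rm KM}. \tag{2.1}
$$

Our **main results** reverse these inequalities up to absolute constants. Section 3.1 proves the principal one, $v_{\rm KM}\le25\,v_{\rm SOC}$. Sections 3.2 and 3.3 treat small and large ranks, and each ends with an example showing that the constant $2$ cannot be improved. Table 1 collects these relationships. Section 4 turns the principal bound into a matrix inequality that does not involve the data.

| Ratio | Supremum over all instances | Upper bound | Lower bound |
|---|---|---|---|
| $v_{\rm KM}/v_{\rm SDP}$ and $v_{\rm KM}/v_{\rm SOC}$ | between $2$ and $25$ | Theorem 3.5 | Example 1 |
| $v_{\rm KM}/v_{\rm BM}(s+1)$ | exactly $2$ | Proposition 3.6 | Example 1 |
| $v_{\rm BM}(r)/v_{\rm SDP}$ for $r\ge n$ | exactly $2$ | Proposition 3.7 | Example 2 |

*Table 1. Worst-case ratios between the optimal values.*

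## 3. Relationships among the formulations

In this section, we prove the bounds in Table 1 and construct the examples that limit them.

### 3.1. Relationships between $k$-means and the convex relaxations

We construct multipliers $\rho_1^2,\dots,\rho_n^2$ for the constraint $Ye=e$. For a positive vector $\rho\in\mathbb R^n$, define

$$
K_{ij}(\rho):=\frac{\rho_j}{\rho_i}\left[\frac{\rho_i^2+\rho_j^2}{2}-d_{ij}^2\right]_+ ,
$$

and call $\sum_jK_{ij}(\rho)$ the *load* of $i$. The first lemma shows that bounded loads give a dual certificate. It is a scaled diagonal dominance argument; compare [2].

**Lemma 3.1.** *If $\rho>0$ and every load is at most $\lambda$, then*

$$
\sum_i\rho_i^2\,(Ye)_i\le\operatorname{tr}(DY)+\lambda\operatorname{tr}Y,\qquad\forall\,Y\in\mathcal Y.
$$

*Proof.* For $Y\in\mathcal Y$, we have

$$
0\le Y_{ij}\le\sqrt{Y_{ii}Y_{jj}}\le\frac12\Big(\frac{\rho_j}{\rho_i}Y_{ii}+\frac{\rho_i}{\rho_j}Y_{jj}\Big).
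$$

By the symmetry of $Y$,

$$
\sum_i\rho_i^2(Ye)_i-\operatorname{tr}(DY)=\sum_{i,j}Y_{ij}\Big(\frac{\rho_i^2+\rho_j^2}{2}-d_{ij}^2\Big)\le\frac12\sum_{i,j}\big(K_{ij}Y_{ii}+K_{ji}Y_{jj}\big)\le\lambda\operatorname{tr}Y.\qquad\square
$$

We obtain $\rho$ by raising its entries at a common rate.

**Lemma 3.2.** *For every $\lambda>0$, there exist a nonempty set $\mathcal T\subseteq[n]$ and numbers $t_i>0$, $i\in\mathcal T$, such that the vector*

$$
\rho_j:=\min_{i\in\mathcal T}\max\{t_i,d_{ij}\},\qquad j\in[n], \tag{3.1}
$$

*gives load at most $\lambda$ to every index and load exactly $\lambda$ to every index in $\mathcal T$.*

*Proof.* Start with $\mathcal T=\varnothing$. For the current set $\mathcal T$ and $t>0$, put

$$
\rho_j(t):=\min\Big\{t,\ \min_{i\in\mathcal T}\max\{t_i,d_{ij}\}\Big\}.
$$

The loads of $\rho(t)$ are continuous in $t$, and initially they are at most $nt^2$. Increase $t$ from zero. Whenever an index $i\notin\mathcal T$ reaches load $\lambda$, add it to $\mathcal T$ and set $t_i:=t$. This does not change $\rho(t')$ for $t'\le t$, and it happens at most $n$ times.

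The load of $i$ is constant from time $t_i$ on. Indeed, if $d_{ij}\le t_i$, which includes $j=i$, then $\rho_j(t)=\rho_j(t_i)$ for all $t\ge t_i$. If $d_{ij}>t_i$, then $\rho_i(t)$ and $\rho_j(t)$ are both at most $d_{ij}$ for all $t\ge t_i$, so $K_{ij}(\rho(t))=0$.

Thus no load ever exceeds $\lambda$. Since $K_{jj}(\rho(t))=\rho_j(t)^2$, we have $\rho_j(t)\le\sqrt\lambda$ throughout. For large $t$, the set $\mathcal T$ is therefore nonempty and $\rho(t)$ is given by (3.1). $\square$

Two properties follow from (3.1). First, $\rho_j$ is a minimum of $1$-Lipschitz functions of $z_j$, so

$$
|\rho_i-\rho_j|\le d_{ij},\qquad\forall\,i,j\in[n]. \tag{3.2}
$$

Second,

$$
i\in\mathcal T\ \text{ and }\ K_{ij}>0\quad\Longrightarrow\quad\max\{\rho_i,\rho_j\}\le t_i. \tag{3.3}
$$

To see this, note that $\rho_i\le t_i$. If $\rho_j>t_i$, then (3.1) gives $d_{ij}\ge\rho_j>\rho_i$, and hence $K_{ij}=0$.

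The next lemma shows that these multipliers pay for a clustering.

**Lemma 3.3.** *For the vector $\rho$ of Lemma 3.2, there exists $q\in[n]$ such that*

$$
\frac4{25}\Phi_q+\lambda q\le\sum_j\rho_j^2 .
$$

*Proof.* Scan $\mathcal T$ in nondecreasing order of $t_i$, and keep $i$ unless some index $l$ kept earlier has $d_{il}\le\frac32t_i$. The set $\mathcal I$ of kept indices satisfies

$$
d_{il}>\tfrac32\max\{t_i,t_l\}\qquad\text{for distinct }i,l\in\mathcal I. \tag{3.4}
$$

For each $j$, a minimizing index $i$ in (3.1) has $t_i\le\rho_j$ and $d_{ij}\le\rho_j$. It is either kept or rejected because of an earlier kept index. Hence

$$
\text{for each }j\in[n]\text{, some }l\in\mathcal I\text{ has }t_l\le\rho_j\text{ and }d_{jl}\le\tfrac52\rho_j. \tag{3.5}
$$

Let $\delta_j:=\min_{i\in\mathcal I}d_{ij}$. We claim that

$$
\frac4{25}\delta_j^2+\sum_{i\in\mathcal I}K_{ij}\le\rho_j^2,\qquad\forall\,j\in[n]. \tag{3.6}
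$$

Every $i\in\mathcal I$ has load $\lambda$, so summing (3.6) over $j$ proves the lemma with $q=|\mathcal I|$.

Fix $j$ and rescale all lengths so that $\rho_j=1$. Let $\mathcal N:=\{i\in\mathcal I:K_{ij}>0\}$ and $k:=|\mathcal N|$. For $i\in\mathcal N$, write $d_i:=d_{ij}$. Then

$$
2d_i^2<1+\rho_i^2,\qquad \eta_i:=1-K_{ij}=\frac{d_i^2-\frac12(\rho_i-1)^2}{\rho_i}, \tag{3.7}
$$

and (3.6) becomes

$$
\sum_{i\in\mathcal N}\eta_i-\frac4{25}\delta_j^2\ge k-1. \tag{3.8}
$$

*Case $k=0$.* The inequality follows from (3.5).

*Case $k=1$.* Let $\mathcal N=\{i\}$ and $x:=\rho_i$. It suffices to show $\eta_i\ge\frac4{25}d_i^2$. By (3.2) and (3.7), $\eta_i\ge d_i^2/(2x)$, which settles the case $x\le25/8$.

Suppose $x>25/8$. The index $l$ in (3.5) has $t_l\le1<x\le t_i$, so $l\ne i$. Then (3.4) gives $\frac32x<d_i+\frac52$, that is, $d_i>(3x-5)/2$. Together with $2d_i^2<1+x^2$, this yields $7x^2-30x+23<0$, so $x<23/7$. Moreover,

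$$
\frac{x-1}{d_i}<\frac{2(x-1)}{3x-5}\le\frac{34}{35},
$$

because the middle expression decreases in $x$. Therefore

$$
\frac{\eta_i}{d_i^2}\ge\frac7{23}\Big(1-\frac12\cdot\frac{34^2}{35^2}\Big)=\frac{647}{4025}>\frac4{25}.
$$

*Case $k\ge2$.* For $i\in\mathcal N$, set $\tau_i:=\max\{1,\rho_i\}$. By (3.3) and (3.7), $d_i<\tau_i\le t_i$. For distinct $i,l\in\mathcal N$ and $\tau:=\max\{\tau_i,\tau_l\}$, we obtain from (3.4) and (3.7) that

$$
\tfrac32\tau<d_{il}\le d_i+d_l<\sqrt{2(1+\tau^2)}. \tag{3.9}
$$

Thus $\tau^2<8$, and $d_i>\frac32\tau-d_l>\frac12$. So every $i\in\mathcal N$ has $\tau_i<3$ and $d_i>\frac12$.

We deduce that

$$
\eta_i\ge\frac{d_i^2}{\tau_i}-\frac{\tau_i-1}{3}. \tag{3.10}
$$

If $\rho_i\ge1$, this follows from (3.7) and $(\tau_i-1)/(2\tau_i)\le1/3$. If $\rho_i<1$, then $d_i^2\ge d_i/2\ge(1-\rho_i)/2$ by (3.2), and hence

$$
\eta_i-d_i^2=\frac{1-\rho_i}{\rho_i}\Big(d_i^2-\frac{1-\rho_i}{2}\Big)\ge0.
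$$

With all sums taken over $\mathcal N$, define

$$
S:=\sum_i\frac{d_i^2}{\tau_i},\qquad\Omega:=\sum_i\frac1{\tau_i},\qquad\bar\tau:=\frac1k\sum_i\tau_i\in[1,3].
$$

The harmonic mean $k/\Omega$ is at most $\bar\tau$. By (3.9), $d_{il}^2\ge\frac98(\tau_i^2+\tau_l^2)$. Applying (1.2) with weights $1/\tau_i$ and $z=z_j$ gives

$$
S\ge\frac1\Omega\sum_{i<l}\frac{d_{il}^2}{\tau_i\tau_l}\ge\frac9{8\Omega}\sum_{i\ne l}\frac{\tau_i}{\tau_l}=\frac98\Big(k\bar\tau-\frac k\Omega\Big)\ge\frac98(k-1)\bar\tau .
$$

Also, $\delta_j^2\le S/\Omega\le S\bar\tau/2$. Using (3.10) and $k\le2(k-1)$, we conclude that

$$
\sum_i\eta_i-\frac4{25}\delta_j^2\ge S\Big(1-\frac{2\bar\tau}{25}\Big)-\frac k3(\bar\tau-1)\ge(k-1)\Big[\frac98\bar\tau\Big(1-\frac{2\bar\tau}{25}\Big)-\frac23(\bar\tau-1)\Big].
$$

The bracket is concave in $\bar\tau$. It equals $207/200$ at $\bar\tau=1$ and $739/600$ at $\bar\tau=3$, so it exceeds $1$ on $[1,3]$. This proves (3.8). $\square$

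Lemma 3.3 does not control the number $q$ of clusters. To return to exactly $s$ clusters, we interpolate between two solutions, in the spirit of [10]. Let $\check\Phi$ be the largest convex function on $[1,n]$ with $\check\Phi(q)\le\Phi_q$ for all $q\in[n]$.

**Lemma 3.4.** *It holds that $\Phi_s\le2\check\Phi(s)$.*

*Proof.* We may assume $\check\Phi(s)<\Phi_s$. Then there are integers $p<s<q$ with

$$
\check\Phi(s)=a\Phi_p+(1-a)\Phi_q,\qquad a:=\frac{q-s}{q-p}.
$$

Set $x:=\sqrt{\Phi_p}$ and $y:=\sqrt{\Phi_q}$, so that $x\ge y$ and $x>0$.

Take an optimal partition into $q$ blocks $B_j$, with sizes $m_j$ and centroids $c_j$. Let $\Psi_k$ be the optimal $k$-means cost of the points $c_j$ with weights $m_j$. By (1.2), $\Phi_k\le\Phi_q+\Psi_k$. If $\mathcal C$ is an optimal set of at most $p$ centers for the original data, then

$$
\Psi_p\le\sum_jm_j\operatorname{dist}^2(c_j,\mathcal C)\le\sum_j\sum_{i\in B_j}\big(\|c_j-z_i\|+\operatorname{dist}(z_i,\mathcal C)\big)^2\le(x+y)^2 .
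$$

Next, for $k<q$, take an optimal partition of the $q$ weighted points into $k$ nonempty groups. Since $\sum_G(|G|-1)=q-k$, some group $G$ with $|G|\ge2$ has

$$
\frac{\operatorname{cost}(G)}{|G|-1}\ge\frac{\Psi_k}{q-k}.
$$

Let $m_G$ and $c_G$ be its mass and centroid. By (1.3), making $j\in G$ a separate group saves

$$
\gamma_j:=\frac{m_j\|c_j-c_G\|^2}{1-m_j/m_G}.
$$

The numbers $1-m_j/m_G$ sum to $|G|-1$, and $\sum_{j\in G}(1-m_j/m_G)\gamma_j=\operatorname{cost}(G)$. Hence some $\gamma_j$ is at least $\Psi_k/(q-k)$, and so $\Psi_{k+1}\le\frac{q-k-1}{q-k}\Psi_k$. Multiplying over $k=p,\dots,s-1$ gives $\Psi_s\le a\Psi_p$. Therefore

$$
\Phi_s\le\min\{x^2,\ y^2+a(x+y)^2\},\qquad 2\check\Phi(s)=2y^2+2a(x^2-y^2).
$$

Let $a_0:=(x-y)/(x+y)$. If $a\ge a_0$, then $2\check\Phi(s)\ge2y^2+2(x-y)^2\ge x^2$. If $a\le a_0$, then

$$
y^2+a(x+y)^2\le2y^2+2a(x^2-y^2),
$$

because both sides are affine in $a$ and the inequality holds at $a=0$ and at $a=a_0$. $\square$

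We can now prove the principal result. It allows the equality constraint to be violated.

**Theorem 3.5.** *For every data set and every $Y\in\mathcal Y$ with $\operatorname{tr}Y\le s$,*

$$
\operatorname{tr}(DY)\ge\frac{1-(s+1)\|Ye-e\|_\infty}{25}\;v_{\rm KM}. \tag{3.11}
$$

*Consequently, for every $r\ge s$,*

$$
\tfrac1{25}\,v_{\rm KM}\le v_{\rm SOC}\le v_{\rm SDP}\le v_{\rm BM}(r)\le v_{\rm KM}.
$$

*Proof.* Let $\varepsilon:=\|Ye-e\|_\infty$. Since $\operatorname{tr}(DY)\ge0$, we may assume $(s+1)\varepsilon<1$ and $\Phi_s>0$. Then $s<n$, and Lemma 3.4 gives $\check\Phi(s)>0=\check\Phi(n)$. As $\check\Phi$ is convex and nonnegative, the number $\mu:=\check\Phi(s)-\check\Phi(s+1)$ satisfies

$$
0<\mu\le\check\Phi(s),\qquad\Phi_q+\mu(q-s)\ge\check\Phi(s),\quad\forall\,q\in[n].
$$

Apply Lemmas 3.2 and 3.3 with $\lambda:=4\mu/25$. For the resulting $\rho$ and $q$,

$$
\Delta:=\sum_j\rho_j^2-\lambda s\ge\frac4{25}\big(\Phi_q+\mu(q-s)\big)\ge\frac4{25}\check\Phi(s).
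$$

In particular, $\Delta\ge\lambda$. By Lemma 3.4, we also have $\Delta\ge\frac2{25}\Phi_s=\frac1{25}v_{\rm KM}$. Lemma 3.1 now gives

$$
\operatorname{tr}(DY)\ge(1-\varepsilon)\sum_j\rho_j^2-\lambda s=\Delta-\varepsilon(\Delta+\lambda s)\ge\big(1-(s+1)\varepsilon\big)\Delta,
$$

which proves (3.11). Taking $\varepsilon=0$ and using (2.1) completes the proof. $\square$

### 3.2. Relationships between $k$-means and the nonnegative factorization

For ranks close to $s$, a direct rounding gives a better bound. We use the soft-assignment parametrization of Yang and Oja [19]. Let $V$ be feasible for (BM), with nonzero columns $v_1,\dots,v_q$, and define

$$
w_j:=(e^\top v_j)v_j,\qquad m_j:=e^\top w_j>0,\qquad c_j:=\frac1{m_j}\sum_iw_{ij}z_i,
$$

where $w_{ij}$ is the $i$th entry of $w_j$. Then $v_j=w_j/\sqrt{m_j}$, and (1.2) gives

$$
\sum_jw_j=e,\qquad\|V\|_F^2=\sum_j\frac{\|w_j\|^2}{m_j},\qquad f(V)=2\sum_{i,j}w_{ij}\|z_i-c_j\|^2. \tag{3.12}
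$$

Conversely, at most $r$ nonzero vectors $w_j\ge0$ with $\sum_jw_j=e$ and $\sum_j\|w_j\|^2/m_j\le s$ define a feasible $V$.

**Proposition 3.6.** *For every $r\ge s$, it holds that $v_{\rm KM}\le(r-s+1)\,v_{\rm BM}(r)$. In particular, $v_{\rm BM}(s)=v_{\rm KM}$ and $v_{\rm KM}\le2\,v_{\rm BM}(s+1)$.*

*Proof.* Let $V$ be feasible with $q$ nonzero columns. If $q\le s$, assigning each point to its nearest $c_j$ shows that $v_{\rm KM}\le f(V)$.

Suppose $q>s$, and let $Q_{jl}:=w_j^\top w_l$. Since $\sum_lQ_{jl}=m_j$, we have

$$
\sum_{j<l}Q_{jl}\Big(\frac1{m_j}+\frac1{m_l}\Big)=q-\|V\|_F^2\ge q-s.
$$

Applying (1.2) to the points $c_j$ with weights $w_{ij}$ and $z=z_i$, and summing over $i$, gives

$$
\sum_{j<l}Q_{jl}\|c_j-c_l\|^2\le\tfrac12f(V).
$$

Hence some pair $j<l$ satisfies

$$
\frac{m_jm_l}{m_j+m_l}\|c_j-c_l\|^2\le\frac{f(V)}{2(q-s)}.
$$

Replace $w_j$ and $w_l$ by $w_j+w_l$. Feasibility is preserved, because the Cauchy–Schwarz inequality gives

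$$
\frac{\|w_j+w_l\|^2}{m_j+m_l}\le\frac{\|w_j\|^2}{m_j}+\frac{\|w_l\|^2}{m_l}.
$$

By (1.3), the objective grows by a factor of at most $(q-s+1)/(q-s)$. Repeating until $s$ columns remain, the total factor is at most $q-s+1\le r-s+1$. $\square$

The next example shows that the bound for $r=s+1$ is sharp, even for points on a line.

**Example 1.** Let $a$ be a positive integer, $b:=2a+1$, and $s:=2b-1$. Take $b$ widely separated translates of the group consisting of $a$ points at $-1$, one point at $0$, and $a$ points at $1$.

Use two vectors $w_j$ for each group. Each has entries $1$ on one of the two outer locations, $1/2$ on the middle point, and $0$ elsewhere. There are $2b=s+1$ such vectors, and each satisfies

$$
\frac{\|w_j\|^2}{m_j}=\frac{a+1/4}{a+1/2}=1-\frac1{2b},\qquad\sum_iw_{ij}\|z_i-c_j\|^2=\frac ab .
$$

By (3.12), they define a feasible factor, and $v_{\rm BM}(s+1)\le4a$.

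If the groups are far enough apart, no optimal cluster meets two of them. A group costs $2a$ with one cluster and $a/(a+1)$ with two. Suppose $k$ groups receive one cluster. Since $s=2b-1$, we have $k\ge1$, and at most $k-1$ groups receive three or more clusters. Thus

$$
\Phi_s\ge2ak+(b-2k+1)\frac a{a+1}\ge2a+\frac{2a^2}{a+1}.
$$

Therefore

$$
\frac{v_{\rm KM}}{v_{\rm SDP}}\ge\frac{v_{\rm KM}}{v_{\rm BM}(s+1)}\ge2-\frac1{a+1}.
$$

### 3.3. Relationships between the nonnegative factorization and the Peng–Wei relaxation

Even at full rank, $V\ge0$ is stronger than $VV^\top\ge0$. The following proposition bounds the cost of this restriction. Its proof is the two-step case of Ball's Markov type inequality for Hilbert space [5].

**Proposition 3.7.** *If $r\ge n$, then $v_{\rm BM}(r)\le2\,v_{\rm SDP}$.*

*Proof.* Let $Y$ be optimal for (iii). Its eigenvalues lie in $[0,1]$. The matrix $V:=[\,Y,\ 0\,]\in\mathbb R^{n\times r}$ is nonnegative, with $VV^\top e=Y^2e=e$ and $\|V\|_F^2=\operatorname{tr}Y^2\le s$. Since $I-Y^2\preceq2(I-Y)$, identity (1.1) gives $f(V)\le2\operatorname{tr}(DY)$. $\square$

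This constant is also sharp. To show it, we use the following consequence of Tropp's bound for random principal submatrices [16, Theorem 1.1]. Let $H$ be a symmetric matrix of order $m\ge3$, with entries of absolute value at most $\alpha$ and columns of norm at most $\gamma$. If $X$ contains each index independently with probability $p$, then the principal submatrix $H_X$ satisfies

$$
\mathbb E\|H_X\|\le C\big(\alpha\ln m+\gamma\sqrt{p\ln m}+p\|H\|\big) \tag{3.13}
$$

for an absolute constant $C$.

**Example 2.** Fix $\varepsilon\in(0,1)$, set $\kappa:=\exp(-10/\varepsilon)$, and fix an integer $q\ge2$ with $\ln(q+1)\le\kappa q$. Let $N\to\infty$, and put

$$
t:=\kappa^{\kappa N-N^{2/3}},\qquad p:=N^4t .
$$

The data set $X$ contains each point of $\{0,1\}^N$ independently with probability $p$. Squared distances are then Hamming distances $|x-y|$. Since $2\kappa^\kappa>1$, the size $n=|X|$ is exponential in $N$ with high probability. Set $s:=\lceil3n/\sqrt N\,\rceil$.

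We first bound $v_{\rm SDP}$ from above. The matrix $M^0_{xy}:=\kappa^{|x-y|}(1-\kappa)^{N-|x-y|}$ on $\{0,1\}^N$ is stochastic and positive semidefinite, being a tensor power of a $2\times2$ matrix with these properties. Let $M$ keep the entries with $\big||x-y|-\kappa N\big|\le N^{2/3}$ and set the others to zero. For large $N$, Hoeffding's inequality shows that the row sums of $M^0-M$ are at most $1/N$. Hence $M\succeq-I/N$. Moreover, $M$ has zero diagonal, its entries lie in $[0,t]$, and $(M^2)_{xx}\le t$.

Write $M=M^1+H$, where $M^1$ is the spectral part of $M$ with eigenvalues above $1/N$. Then

$$
0\preceq M^1\preceq NM^2,\qquad H^2\preceq M^2,\qquad\|H\|\le1/N.
$$

So the entries of $H$ have absolute value at most $2Nt$, and its columns have norm at most $\sqrt t$. By (3.13), $\mathbb E\|H_X\|=O(p/N)$. Thus, with high probability, $A:=M_X/p$ satisfies $A\succeq-N^{-1/2}I$.

For each $x$, the quantity $\sum_{y\in X}M_{xy}/p$ is a sum of independent terms in $[0,N^{-4}]$, with mean in $[1-1/N,1]$ and variance at most $N^{-4}$. Bernstein's inequality and a union bound over the $2^N$ choices of $x$ give $\|Ae-e\|_\infty\le2/N$ with high probability. Set $\theta:=2N^{-1/2}$ and

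$$
Y:=(1-\theta)A+\operatorname{Diag}\big(e-(1-\theta)Ae\big).
$$

The diagonal entries of $Y$ lie in $[N^{-1/2},3N^{-1/2}]$. Hence $Y\ge0$, $Y\succeq0$, $Ye=e$, and $\operatorname{tr}Y\le s$. It follows that

$$
v_{\rm SDP}\le n(\kappa N+N^{2/3}). \tag{3.14}
$$

We next bound $v_{\rm BM}(r)$ from below, using the first-moment argument familiar from list decoding of random codes. Let $\beta:=2(1-\varepsilon)\kappa$. Call a $q$-tuple of distinct points of the cube *close* if its average pairwise Hamming distance is at most $\beta N$. If $\pi_c$ is the fraction of ones of a close tuple in coordinate $c$, then $\sum_c\pi_c(1-\pi_c)\le\beta N/2$.

Let $h$ be the binary entropy in natural units. For $0<\pi\le1/2$ and $v:=\pi(1-\pi)$, we have

$$
h(\pi)\le\pi\big(1+\ln(1/\pi)\big)\le v\ln(1/v)+3v,
$$

where we used $\pi=v+\pi^2$, $v\le\pi\le2v$, and $\pi(1+\ln(1/\pi))\le1$. Maximizing over $v$ gives $h(\pi)+v\ln\kappa\le8\kappa$. By symmetry and continuity, this holds for all $\pi\in[0,1]$. The number of close tuples is therefore at most

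$$
\kappa^{-q\beta N/2}\Big(\sum_{k=0}^q\binom qk\kappa^{k(q-k)/q}\Big)^N\le\kappa^{-q\beta N/2}\big((q+1)\exp(8\kappa q)\big)^N\le\kappa^{-q\beta N/2}\exp(9\kappa qN).
$$

Each lies in $X$ with probability $p^q=\kappa^{\kappa qN}\exp(o(N))$. Since $\varepsilon\ln(1/\kappa)=10$, the expected number of close tuples in $X$ is at most $\exp(-\kappa qN+o(N))$. With high probability, there is none.

Now let $u$ be any probability vector on $X$. The probability that $q$ independent draws from $u$ are distinct is at least $1-q^2\|u\|^2$, and their expected average pairwise Hamming distance is $u^\top Du$. Hence $u^\top Du\ge\beta N(1-q^2\|u\|^2)$. For a feasible $V$ of any rank, apply this to $u_j:=w_j/m_j$. By (3.12), $\sum_jm_j=n$ and $\sum_jm_j\|u_j\|^2\le s$, so

$$
f(V)=\sum_jm_j\,u_j^\top Du_j\ge\beta N(n-q^2s).
$$

Since $s=o(n)$, comparison with (3.14) gives

$$
v_{\rm BM}(r)\ge\big(2-2\varepsilon-o(1)\big)\,v_{\rm SDP}\qquad\text{for all }r\ge s.
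$$

## 4. A data-independent rounding of doubly stochastic matrices

The feasible sets in Section 2 do not depend on the data, and Theorem 3.5 holds for all data. By the minimax principle that links integrality gaps to convex decompositions [6], one random partition therefore serves every data set.

**Proposition 4.1.** *Let $Y\in\mathcal Y$ satisfy $Ye=e$ and $\operatorname{tr}Y\le s$. There is a random partition of $[n]$ into exactly $s$ blocks, with a distribution depending only on $Y$ and $s$, whose partition matrix $P$ satisfies*

$$
\mathbb E[I-P]\preceq25\,(I-Y). \tag{4.1}
$$

*In particular, $\mathbb E\operatorname{tr}(DP)\le25\operatorname{tr}(DY)$ for every choice of $z_1,\dots,z_n$. No constant below $2$ can replace $25$, even if $Y\succeq0$.*

*Proof.* Let $\mathcal G:=\{G\succeq0:\operatorname{tr}G=1\}$. Each $G\in\mathcal G$ equals $ZZ^\top$ for some data set. By Theorem 3.5 and (1.1), some partition matrix $P$ with $s$ blocks satisfies $\langle G,(I-P)-25(I-Y)\rangle\le0$. The minimax theorem, applied to $\mathcal G$ and the set of distributions $\pi$ on these partition matrices, gives

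$$
\min_\pi\ \max_{G\in\mathcal G}\ \big\langle G,\ \mathbb E_\pi[I-P]-25(I-Y)\big\rangle\le0 .
$$

This is (4.1). The remaining statements follow from (1.1) and Example 1. $\square$

For instance, let $L$ be the Laplacian of a graph with nonnegative edge weights and $n\ge2$ vertices, and take $Y=\exp(-tL)$ with $t>0$. Since $I-Y\preceq tL$, we obtain a random partition into $\lceil\operatorname{tr}\exp(-tL)\rceil$ blocks with $\mathbb E[I-P]\preceq25\,tL$.

The two remarks below describe what our results do and do not say about the points computed by first-order methods.

**Remark 1.** Such methods usually return a point $V\in\mathcal X$ with $g(V)$ small but nonzero. Theorem 3.5 applies to $Y=VV^\top$ directly and gives

$$
25f(V)\ge\big(1-(s+1)\|g(V)\|_\infty\big)\,v_{\rm KM}.
$$

Thus a feasibility tolerance of $1/(2s+2)$ guarantees that some partition has objective value at most $50f(V)$. This tolerance does not depend on $n$, $r$, the data, or the constants in the local non-singularity condition.

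**Remark 2.** The objective value of a local minimizer cannot be bounded above by a multiple of $v_{\rm KM}$. Take the points $0,1,10$ and $s=3$, so that $v_{\rm KM}=0$. For any $r\ge3$, set $w_1=(1,1,0)^\top$ and $w_j=(0,0,1/(r-1))^\top$ for $2\le j\le r$. The resulting factor is feasible and has $f=1$. At every nearby feasible point, $c_1$ is near $1/2$ and the other centroids are near $10$. Hence (3.12) gives $f\ge2\big(c_1^2+(1-c_1)^2\big)\ge1$ there. The factor is therefore a local minimizer, and it is a KKT point by the constraint qualification proved in [21].

## 5. Conclusion

We have shown that the Peng–Wei relaxation, and its nonnegative Burer–Monteiro factorization at any rank, approximate the $k$-means optimum within a factor of $25$ on every data set. The worst-case effect of one extra column, and that of requiring a nonnegative factor at full rank, are both exactly $2$. We have not determined the exact integrality gap of the Peng–Wei relaxation. It lies between $2$ and $25$, and we know no instance on which it exceeds $2$.

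## References

[1] S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward, *Better guarantees for k-means and Euclidean k-median by primal-dual algorithms*, SIAM J. Comput., 49 (2020).

[2] A. A. Ahmadi and A. Majumdar, *DSOS and SDSOS optimization: More tractable alternatives to sum of squares and semidefinite optimization*, SIAM J. Appl. Algebra Geom., 3 (2019).

[3] A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland, *Spectral dual fitting for k-means*, arXiv:2607.14654, 2026.

[4] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar, and R. Ward, *Relax, no need to round: Integrality of clustering formulations*, in ITCS, 2015.

[5] K. Ball, *Markov chains, Riesz transforms and Lipschitz maps*, Geom. Funct. Anal., 2 (1992).

[6] R. Carr and S. Vempala, *Randomized metarounding*, Random Structures Algorithms, 20 (2002).

[7] M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, and E. van Wijland, *An improved greedy approximation for (metric) k-means*, arXiv:2605.29165, 2026.

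[8] X. Chen and Y. Yang, *Cutoff for exact recovery of Gaussian mixture models*, IEEE Trans. Inform. Theory, 67 (2021).

[9] F. Grandoni, R. Ostrovsky, Y. Rabani, L. J. Schulman, and R. Venkat, *A refined approximation for Euclidean k-means*, Inform. Process. Lett., 176 (2022).

[10] K. Jain and V. V. Vazirani, *Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation*, J. ACM, 48 (2001).

[11] B. Kulis, A. C. Surendran, and J. C. Platt, *Fast low-rank semidefinite programming for embedding and clustering*, in AISTATS, 2007.

[12] X. Li, Y. Li, S. Ling, T. Strohmer, and K. Wei, *When do birds of a feather flock together? k-means, proximity, and conic programming*, Math. Program., 179 (2020).

[13] D. G. Mixon, S. Villar, and R. Ward, *Clustering subgaussian mixtures by semidefinite programming*, Inf. Inference, 6 (2017).

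[14] J. Peng and Y. Wei, *Approximating K-means-type clustering via semidefinite programming*, SIAM J. Optim., 18 (2007).

[15] M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher, *An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints*, in NeurIPS, 2019.

[16] J. A. Tropp, *Norms of random submatrices and sparse approximation*, C. R. Math. Acad. Sci. Paris, 346 (2008).

[17] J. H. Ward, Jr., *Hierarchical grouping to optimize an objective function*, J. Amer. Statist. Assoc., 58 (1963).

[18] P. Xu, C.-Y. Hou, X. Chen, and R. Y. Zhang, *Scalable second-order Riemannian optimization for K-means clustering*, arXiv:2509.21675, 2025.

[19] Z. Yang and E. Oja, *Clustering by low-rank doubly stochastic matrix decomposition*, in ICML, 2012.

[20] Y. Zhuang, X. Chen, Y. Yang, and R. Y. Zhang, *Statistically optimal K-means clustering via nonnegative low-rank semidefinite programming*, in ICLR, 2024.

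[21] S. Zuo, Q. Lin, W. Liu, and Y. Xu, *Constraint qualifications and regularity conditions for nonlinear constraint systems*, arXiv:2611.00526, 2026.

[22] S. Zuo, Q. Lin, W. Liu, and Y. Xu, *First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization*, arXiv:2611.19887, 2026.

## Clarification of AI Assistance

This report, including its proofs, was produced by an AI system. It has not been independently refereed.
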